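# Minimax Bounds on Compressive FLD Classification in Normed Data Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian classes in Hilbert space, Kabán and Durrant bounded the error of the randomly projected Fisher Linear Discriminant (FLD) independently of the ambient dimension. We ask which other norms allow this, and how many projections they need. We consider two Gaussian classes with a shared covariance, whose means are at least Δ noise radii apart in a given finite-dimensional norm. The classifier knows the class parameters, but the random linear projection is chosen without them. For every unitarily invariant norm on $n\times n$ matrices and every target dimension, we determine up to absolute constants the least Δ at which expected error 1/4 can be guaranteed. In the trace norm, at large constant Δ, the optimal target dimension has order $n^{2/3}$, whereas the usual Gaussian projection needs order $n$. For arbitrary norms, we prove that the ambient dimension can be eliminated if and only if the space embeds in $L_{1/2}$ with bounded distortion. These general bounds match up to constants when the type 2 constant is bounded.

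**Keywords:** Random Projections, Compressed Learning, Minimax Bounds, Normed Spaces

## 1 Introduction and problem setting

A random projection can be fixed before any data are seen, and then reused for many learning tasks. Its usefulness depends on how many coordinates it must keep, and especially on whether that number grows with the dimension of the data.

Kabán and Durrant [10] showed that for FLD it need not grow. Their bound involves only the distance between the class means and the trace of the class covariance. Related guarantees are now available for general linear classifiers [11], convex classes [4], ensembles [17] and metric learning [16]. All of these work in Euclidean geometry.

The hypothesis of [10] makes sense in any norm, because the trace of the covariance is the mean squared norm of the noise. Curves are often compared in the supremum norm, histograms in a transportation norm, and matrices in the trace or operator norm. Classes that are well separated in such a norm are easy to classify before compression. We study whether some projection keeps them so. Since a different norm may call for a different projection, a lower bound must cover every distribution over linear maps.

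Our main result solves this problem up to absolute constants for all unitarily invariant matrix norms, in the Gaussian shared-covariance model (Theorem 2). The answer is governed by how well the unit ball is approximated by matrices of rank $\sqrt k$, where $k$ is the target dimension. A single two-sided projection is optimal for all these norms. In the same model, we also characterise the norms for which the ambient dimension can be removed (Theorems 1 and 3).

The closest work concerns sketches that estimate the norm of an unknown vector. Indyk [9] introduced stable projections for that purpose. Andoni, Krauthgamer and Razenshteyn [2] proved that a norm with an $s$-bit sketch of approximation factor $K$ embeds in $\ell_{1-\epsilon}$ with distortion $O(sK/\epsilon)$. Theorem 3 is a counterpart of their theorem and follows its outline. Two-sided sketches and lower bounds for estimating Schatten norms appear in [13]; see [19] for recent progress.

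Those lower bounds do not apply to our problem. Our classifier receives real numbers of unlimited precision and knows both means. It also knows the covariance, so it can cancel part of the noise exactly. The proof of Theorem 2 quantifies how much cancellation is possible.

### 1.1 Problem setting

Let $B=(\mathbb R^d,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (or Frobenius) norm and inner product. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

A *problem* consists of two equiprobable classes $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$, with $\Sigma\ne0$. Put $\mu=\mu_1-\mu_0$ and $\xi\sim\mathcal N(0,\Sigma)$. For a linear functional $w$, let $\mathrm{sd}(w)=(\mathrm E\,w(\xi)^2)^{1/2}$. Define

$$\tau=(\mathrm E\|\xi\|^2)^{1/2},\qquad \sigma=\sup_{\|w\|_*\le1}\mathrm{sd}(w)\le\tau .$$

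We call $\tau$ the *noise radius*, and say that the problem is *Δ-separated* if $\|\mu\|\ge\Delta\tau$. In Euclidean space, $\tau^2=\mathrm{Tr}\,\Sigma$ and $\sigma^2=\lambda_{\max}(\Sigma)$. In general, $\tau^2/\sigma^2$ is a version of the effective rank [12].

**Error after projection.** For a linear map $R:B\to\mathbb R^k$, the projected Mahalanobis distance is

$$D(R)=\sup_{w\in\mathrm{row}(R)}\frac{|w(\mu)|}{\mathrm{sd}(w)}=\min\{|z|:R\Sigma^{1/2}z=R\mu\},\tag{1}$$

with $0/0=0$ and $\min\emptyset=\infty$. It equals $|(R\Sigma R^T)^{-1/2}R\mu|$ when the inverse exists. It depends only on the row space of $R$, and does not decrease when that space is enlarged.

With the true parameters, compressive FLD has error $\Phi(-D(R)/2)$, where $\Phi$ is the standard normal distribution function. As in [10], we study this term and set aside parameter estimation, which takes place in $\mathbb R^k$. This term is also the Bayes error of the projected problem, so our lower bounds hold for every classifier and sample size.

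A random map $R:B\to\mathbb R^k$ *succeeds at* Δ if $\mathrm E\,\Phi(-D(R)/2)\le1/4$ for every Δ-separated problem. Its law may depend on $B$, $k$ and Δ, but not on the problem. Our object of study is

$$\Delta_k(B)=\inf\{\Delta:\text{some random linear }R:B\to\mathbb R^k\text{ succeeds at }\Delta\}.$$

Taking the noise parallel to $\mu$ shows that $\Delta_k(B)\ge1$. Since $\Phi(-1/4)>0.4$, success at Δ implies, for every Δ-separated problem,

$$\Pr\{D(R)\ge1/2\}\ge3/8,\qquad\text{and so}\qquad \mathrm E\,D(R)^2\ge3/32.\tag{2}$$

Conversely, since $\Phi(-2)<0.03$,

$$\Pr\{D(R)\ge\|\mu\|/(K\tau)\}\ge0.8\ \text{ for all problems}\quad\Longrightarrow\quad\Delta_k(B)\le4K.\tag{3}$$

## 2 First results in special cases

We begin with two ways in which the Hilbert space picture can fail, and then give a class of spaces in which it survives.

### 2.1 A bounded noise radius does not always remove d

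Take $B=\ell_p^d$ with $p>2$. The following instance is familiar from frequency moment estimation [3]. Let $g$ be standard Gaussian and $\rho^2=\mathrm E\|g\|_p^2$. Put $\xi=g/\rho$ and $\mu=\Delta e_i$, with $i$ uniformly random.

For any fixed $R$ with $k$ rows, the average of $D(R)^2$ is at most $\rho^2\Delta^2k/d$. By (2),

$$\Delta_k(\ell_p^d)\ge c\,\rho^{-1}\sqrt{d/k}.$$

Here $\rho\le C\sqrt p\,d^{1/p}$ for finite $p$, and $\rho\le C\sqrt{\log 2d}$ for $p=\infty$. At fixed separation, every projection therefore needs polynomially many rows.

### 2.2 The Gaussian projection can be wasteful

Equip the $n\times n$ matrices with the trace norm, the sum of the singular values. Take

$$\xi=ge_1^T/\sqrt n,\qquad \mu=\Delta(I-e_1e_1^T)/(n-1),\qquad \Delta\ge1 .$$

This problem is Δ-separated. Suppose $R$ has i.i.d. standard Gaussian entries and $k\le n-2$ rows. Then $nR\Sigma R^T$ is Wishart with $n$ degrees of freedom and is independent of $R\mu$. Hence

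$$\mathrm E\,D(R)^2=\frac{\Delta^2nk}{(n-1)(n-k-1)}.$$

By (2), this projection needs $k\ge cn/\Delta^2$.

Now use $x\mapsto AxA'^T$ instead, with independent $2\times n$ Gaussian matrices $A,A'$. Some combination of the rows of $A'$ is orthogonal to $e_1$. It annihilates the noise and almost surely does not annihilate $\mu$. Four measurements thus classify this problem without error.

### 2.3 Spaces that embed in $L_{1/2}$

Write $\|h\|_{1/2}=(\int|h|^{1/2})^2$. Let $\kappa(B)$ be the infimum of those $K$ for which a linear map $J$ from $B$ into some $L_{1/2}$ space satisfies

$$\|x\|\le\|Jx\|_{1/2}\le K\|x\|\qquad\text{for all }x.$$

Subspaces of $L_p$ with $1\le p\le2$ have $\kappa=1$ [5].

**Theorem 1.** *Every finite-dimensional normed space $B$ has a random linear functional $f$ with the following property. If the $k$ rows of $R$ are independent copies of $f$, then for every problem, with probability at least $1-5^{-k}$,*

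$$D(R)\ge\frac{c\,\|\mu\|}{\sigma+\kappa(B)\,\tau/\sqrt k}.\tag{4}$$

*Proof.* Write $\kappa=\kappa(B)$ and choose $J$ with $K=2\kappa$. We use stable rows, as in [9]. The function $\exp(-\|Jx\|_{1/2}^{1/2})$ is the characteristic function of a symmetric $\frac12$-stable random functional $f$. Thus $f(x)$ has the law of $\|Jx\|_{1/2}S$, where $S$ is a standard symmetric $\frac12$-stable variable.

The variable $S$ has a bounded density and $\mathrm E|S|^{1/4}<\infty$. Given $f$, the variable $f(\xi)$ is Gaussian. Fubini's theorem therefore gives

$$\mathrm E\,\mathrm{sd}(f)^{1/4}\le C\,\mathrm E|f(\xi)|^{1/4}\le C(\kappa\tau)^{1/4}.$$

Consequently, for each fixed $x$, with probability at least $0.99$,

$$|f(x)|\ge c_0\|x\|\qquad\text{and}\qquad\mathrm{sd}(f)\le C_0\kappa\tau .\tag{5}$$

Reveal the rows $f_1,\dots,f_k$ in order, and let $D_j$ be the distance (1) for the first $j$ rows. When it is finite, let $z_j$ be the minimiser in (1), with $z_0=0$. Put $x_j=\mu-\Sigma^{1/2}z_j$ and $\theta=\|\mu\|/(2\sigma)$. Since $\|\Sigma^{1/2}z\|\le\sigma|z|$, the inequality $D_j\le\theta$ implies $\|x_j\|\ge\|\mu\|/2$.

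Call step $j+1$ *good* if $D_j>\theta$, or if $D_j\le\theta$ and (5) holds for $f_{j+1}$ and $x_j$. Each step is good with conditional probability at least $0.99$. The probability that at least half the steps are bad is at most $2^k(0.01)^{k/2}=5^{-k}$.

Suppose that more than half are good. If $D_k>\theta$, then (4) holds. Otherwise all $z_j$ exist, and minimality gives $z_{j+1}-z_j\perp z_j$. Also

$$f_{j+1}\big(\Sigma^{1/2}(z_{j+1}-z_j)\big)=f_{j+1}(x_j).$$

At each good step it follows that

$$D_{j+1}^2-D_j^2=|z_{j+1}-z_j|^2\ge\Big(\frac{c_0\|\mu\|}{2C_0\kappa\tau}\Big)^2 .$$

Summing over the good steps proves (4). □

In Euclidean space with $k\le C\tau^2/\sigma^2$, the right side of (4) has order $\sqrt k\,|\mu|/\sqrt{\mathrm{Tr}\,\Sigma}$, as in Theorem 2 of [10]. For $m$ classes with a shared covariance, (4) holds for all pairs with probability at least $1-\binom m2 5^{-k}$.

## 3 Main results: Bounds on the best possible projection

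A norm on $\mathbb R^{n\times n}$ is *unitarily invariant* if $\|O_1xO_2\|=\|x\|$ for all orthogonal $O_1,O_2$. Let $s_1(x)\ge s_2(x)\ge\cdots$ be the singular values of $x$. The Frobenius distance from $x$ to the matrices of rank at most $r$ is

$$\mathrm{tail}_r(x)=\Big(\sum_{i>r}s_i(x)^2\Big)^{1/2}.$$

**Definition.** For a unitarily invariant norm, set

$$b=\max_{|x|\le1}\|x\|,\qquad \omega_r=\max_{\|x\|\le1}\mathrm{tail}_r(x).$$

**Theorem 2.** *Let $B$ be $\mathbb R^{n\times n}$ with any unitarily invariant norm.*

*a) For every $k\ge1$,*

$$\Delta_k(B)\asymp1+\frac{b\,\omega_{\lfloor\sqrt k\rfloor}}{\sqrt k}.\tag{6}$$

*b) Let $t\ge1$ and $Rx=AxA'^T$, where $A,A'$ are independent $t\times n$ standard Gaussian matrices. For every problem, with probability at least $0.9$,*

$$D(R)\ge\frac{c\,\|\mu\|}{\tau+b\,\varepsilon/t},\qquad\text{where }\ \varepsilon^2=\mathrm E\,\mathrm{tail}_{\lfloor t/48\rfloor}(\xi)^2 .\tag{7}$$

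*With $t=\lfloor\sqrt k\rfloor$, this projection attains the order in (6).*

The covariance of the $n^2$ noise entries is arbitrary; no Kronecker structure is assumed. The projection in b) does not depend on the norm. The bound (7) also adapts to the individual problem, since it improves when the noise matrices are close to low rank.

For general norms we have the following converse to Theorem 1. For $1\le q\le2$, the *Gaussian type $q$ constant* $T_q(B)$ is the least $T$ such that

$$\Big(\mathrm E\Big\|\sum_i g_iv_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|v_i\|^q\Big)^{1/q}$$

for all finite sequences $v_i\in B$, where the $g_i$ are independent standard Gaussians. The triangle inequality gives $T_1(B)=1$.

**Theorem 3.** *For every finite-dimensional normed space $B$, every $k\ge1$ and every $q\in[1,2]$,*

$$c\Big(1+\frac{\kappa(B)}{T_q(B)\,k^{1/q}}\Big)\le\Delta_k(B)\le C\Big(1+\frac{\kappa(B)}{\sqrt k}\Big).\tag{8}$$

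We draw the consequences for the target dimension first. The proofs are in Sections 3.2 and 3.3.

### 3.1 The number of projections required

Let $k(B,\Delta)$ be the least $k$ with $\Delta_k(B)\le\Delta$. Let $S_p^n$ denote the $n\times n$ matrices normed by the $\ell_p$ norm of their singular values.

**Corollary 1.** *There is an absolute constant $\Delta_0$ such that the following hold for every $\Delta\ge\Delta_0$.*

*a) For the Schatten norms,*

$$k(S_p^n,\Delta)\asymp\begin{cases}1+\big(n^{1/p-1/2}/\Delta\big)^{4p/(p+2)},&1\le p\le2,\\[3pt] 1+n^{1-2/p}/\Delta^2,&2\le p\le\infty.\end{cases}$$

*b) For every finite-dimensional $B$, with $\kappa=\kappa(B)$,*

$$c\max\Big\{\frac\kappa\Delta,\ \frac{\kappa^2}{T_2(B)^2\Delta^2}\Big\}\le k(B,\Delta)\le1+\frac{C\kappa^2}{\Delta^2}.$$

*In particular, $k(B,\Delta)$ is bounded over a family of spaces if and only if $\kappa(B)$ is.*

*Proof.* Let $t=\lfloor\sqrt k\rfloor$. For $p\le2$ we have $b=n^{1/p-1/2}$ and $\omega_t\le t^{1/2-1/p}$. For $p\ge2$ we have $b=1$ and $\omega_t\le n^{1/2-1/p}$.

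If $2t\le n$, these bounds on $\omega_t$ are attained up to constants by normalised orthogonal projections of rank $2t$ and $n$ respectively. If $2t>n$, the resulting bounds on $b\omega_t/\sqrt k$ are at most $C$. Hence (6) becomes

$$\Delta_k(S_p^n)\asymp\begin{cases}1+n^{1/p-1/2}\,k^{-(p+2)/(4p)},&p\le2,\\ 1+n^{1/2-1/p}\,k^{-1/2},&p\ge2.\end{cases}$$

Solving for $k$ gives a). Solving (8) with $q=1$ and $q=2$ gives b). □

In the trace norm the optimal dimension has order $1+(n/\Delta^2)^{2/3}$, against at least $cn/\Delta^2$ for the dense Gaussian projection of Section 2.2.

Taking $k=1$ in (8) gives $\Delta_1(B)\asymp\kappa(B)$. Thus the trace and operator norms both have $\kappa\asymp\sqrt n$. At large constant separation they need order $n^{2/3}$ and order $n$ projections respectively. No formula in $\kappa$ and Δ alone can therefore be sharp for all norms.

**Application.** For curves or densities compared in $L_p$ with $1\le p\le2$, the required dimension stays bounded however finely the data are discretised. For $p>2$ it does not. Nor does it for the earth mover's norm on a growing planar grid. Bounded $\kappa$ would give that norm constant-size, constant-factor sketches [9], which Corollary 1.6 of [2], building on [15], rules out. By Theorem 3, no fixed separation then permits a fixed number of projections.

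### 3.2 Proof of Theorem 2

We use the following standard facts [6]. A unitarily invariant norm is monotone in the singular values and satisfies $\|XxY\|\le\|X\|_{op}\|x\|\|Y\|_{op}$. Its dual is also unitarily invariant. If $\varphi(j)$ denotes the norm of an orthogonal projection of rank $j$, then

$$s_j(x)\,\varphi(j)\le\|x\|,\qquad \|w\|_{op}\le\varphi(1)\|w\|_*,\qquad |w|\le b\|w\|_*,\qquad b\,\omega_0\le n.\tag{9}$$

The lower bound rests on the next lemma. It limits how well any $k$ measurements can avoid noise placed along random row and column directions.

**Lemma 1.** *Let $R:\mathbb R^{n\times n}\to\mathbb R^k$ have orthonormal rows $R_1,\dots,R_k$. For independent standard Gaussian $u,v\in\mathbb R^n$, define the $k\times2n$ matrix $\Gamma$ by*

$$\Gamma(y,y')=R(uy^T+y'v^T).$$

*Let $\Gamma_j$ be finitely many independent copies of $\Gamma$, let $0<a_j\le\beta$, and let $N\succ0$ be a fixed $k\times k$ matrix. Then*

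$$\mathrm E\,\mathrm{Tr}\Big(N^{-1}+\sum_ja_j^2\Gamma_j\Gamma_j^T\Big)^{-1}\le\frac{k+2\beta^2\sqrt k\,\mathrm{Tr}\,N}{\sum_ja_j^2}.\tag{10}$$

*Proof.* Define the deterministic matrices

$$\Theta=\mathrm E\,\Gamma^TN\Gamma,\qquad W=(I+2\beta^2\Theta)^{-1},\qquad S=\mathrm E\,\Gamma W\Gamma^T .$$

*Step 1 [Replacement].* We claim that for $0\prec N'\preceq N$ and $0<a\le\beta$,

$$\mathrm E\,(N'^{-1}+a^2\Gamma\Gamma^T)^{-1}\preceq(N'^{-1}+a^2S)^{-1}.\tag{11}$$

Write $|y|_{N'}^2=y^TN'y$. For every $y\in\mathbb R^k$,

$$y^T(N'^{-1}+a^2\Gamma\Gamma^T)^{-1}y=\min_z\big\{|z|^2+|y-a\Gamma z|_{N'}^2\big\}.$$

Put $h=(N'^{-1}+a^2S)^{-1}y$ and choose $z=aW\Gamma^Th$. The residual $y-a\Gamma z$ then has mean $y-a^2Sh=N'^{-1}h$.

To bound its variance, write $\Gamma=\sum_i\gamma_iX_i$ with independent standard Gaussians $\gamma_i$. For vectors $c_{ij}$ in any inner product space,

$$\mathrm E\Big|\sum_{i,j}(\gamma_i\gamma_j-\delta_{ij})c_{ij}\Big|^2=\sum_{i,j}\big(|c_{ij}|^2+\langle c_{ij},c_{ji}\rangle\big)\le2\sum_{i,j}|c_{ij}|^2 .$$

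Apply this to $c_{ij}=a^2X_iWX_j^Th$ in the norm $|\cdot|_{N'}$. Since $\sum_iX_i^TN'X_i\preceq\Theta$, the variance is at most $2a^4h^T\mathrm E[\Gamma W\Theta W\Gamma^T]h$. The expected objective is therefore at most

$$h^TN'^{-1}h+a^2h^T\mathrm E\big[\Gamma W(I+2a^2\Theta)W\Gamma^T\big]h\le h^T(N'^{-1}+a^2S)h .$$

The right side equals $y^T(N'^{-1}+a^2S)^{-1}y$, proving (11).

Now replace each $\Gamma_j\Gamma_j^T$ in (10) by $S$, one at a time, conditioning on the others. At each stage, $N'$ is the inverse of $N^{-1}$ plus positive semidefinite terms, so (11) applies. It remains to prove that $S$ is invertible and

$$\mathrm{Tr}\,S^{-1}\le k+2\beta^2\sqrt k\,\mathrm{Tr}\,N .\tag{12}$$

*Step 2 [Rows and columns].* Row $i$ of $\Gamma$ is $(u^TR_i,\ v^TR_i^T)$. Hence $\Theta$ is block diagonal, with blocks

$$\Theta_1=\sum_{i,j}N_{ij}R_i^TR_j,\qquad\Theta_2=\sum_{i,j}N_{ij}R_iR_j^T .$$

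Both are positive semidefinite with trace $\mathrm{Tr}\,N$. Denote their eigenvalues by $\theta_i$ and $\theta'_j$, and the corresponding blocks of $W$ by $W_1,W_2$.

Then $S=R\mathcal LR^T$, where $\mathcal L(x)=xW_1+W_2x$. This operator is positive definite, with eigenvalues

$$(1+2\beta^2\theta_i)^{-1}+(1+2\beta^2\theta'_j)^{-1},\qquad 1\le i,j\le n.$$

The corresponding eigenvalue of $\mathcal L^{-1}$ is at most

$$1+2\beta^2\min(\theta_i,\theta'_j)\le1+2\beta^2\sqrt{\theta_i\theta'_j}.$$

As $RR^T=I$, we have $S^{-1}\preceq R\mathcal L^{-1}R^T$. So $\mathrm{Tr}\,S^{-1}$ is at most the sum of the $k$ largest eigenvalues of $\mathcal L^{-1}$. By Cauchy–Schwarz, the sum of $\sqrt{\theta_i\theta'_j}$ over any $k$ distinct pairs is at most

$$\sqrt k\,\Big(\sum_{i,j}\theta_i\theta'_j\Big)^{1/2}=\sqrt k\,\mathrm{Tr}\,N .$$

This proves (12). □

**Proof of the lower bound in (6).** Put $t=\lfloor\sqrt k\rfloor$. If $t\ge n$, then $\omega_t=0$ and the bound $\Delta_k\ge1$ suffices. So assume $t<n$, which gives $k<n^2$.

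Choose $x$ with $\|x\|=1$ and $\mathrm{tail}_t(x)=\omega_t$. Let $\alpha=s_{t+1}(x)>0$. By (9), $\alpha\varphi(t+1)\le1$.

*Step 1 [A random covariance].* Form a list of amplitudes $a_j$ in rounds. For $l=L-1,\dots,0$, round $l$ consists of $16(t+1)$ copies of $2^{-l}\alpha$. A final round consists of the nonzero numbers among $s_{t+1}(x),\dots,s_n(x)$. Set

$$\xi=\eta G+\sum_ja_j\big(u_jg_j^T+g_j'v_j^T\big),$$

where the matrix $G$ and all the vectors are independent and standard Gaussian. The vectors $u_j,v_j$ are parameters of the problem. Given them, $\xi$ is Gaussian, and we let $\Sigma$ be its covariance.

Choose $\eta>0$ with $\eta^2\mathrm E\|G\|^2\le n^2$. Then choose $L$ with $k/\eta^2\le4^L\sqrt k/\alpha^2$.

A sum of at most $n$ terms $a_ju_jg_j^T$ can be written as $U\,\mathrm{diag}(a)\,V^T$, with independent $n\times n$ standard Gaussian $U,V$. Since $\mathrm E\|U\|_{op}^2\le Cn$ [18], its root mean square norm is at most $Cn\|\mathrm{diag}(a)\|$. The same holds for the terms $a_jg_j'v_j^T$.

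Round $l$ splits into 16 groups with $\|\mathrm{diag}(a)\|\le2^{-l}$. The final round is one group with $\|\mathrm{diag}(a)\|\le1$. The triangle inequality gives $\mathrm E\tau^2\le Cn^2$, whatever the value of $L$. Thus

$$\Pr\{\tau\le C_1n\}\ge1/2.\tag{13}$$

*Step 2 [Its projection].* Fix any $R$ with $k$ orthonormal rows. Then

$$R\Sigma R^T=\eta^2I+\sum_ja_j^2\Gamma_j\Gamma_j^T .$$

Let $F_l$ be the expected trace of the inverse of the partial sum ending with round $l$, and let $F_L=k/\eta^2$. Apply Lemma 1 conditionally on the earlier rounds. As $t+1\ge\sqrt k$,

$$F_l\le\frac{4^l\sqrt k}{16\alpha^2}+\frac{F_{l+1}}8 .$$

Downward induction gives $F_l\le4^l\sqrt k/\alpha^2$. Applying the lemma to the final round, with $\beta=\alpha$, yields

$$\mathrm E\,\mathrm{Tr}(R\Sigma R^T)^{-1}\le\frac{k+2\alpha^2\sqrt k\,F_0}{\omega_t^2}\le\frac{3k}{\omega_t^2}.\tag{14}$$

*Step 3 [A random mean].* Choose $x_0$ with $\|x_0\|=1$ and $|x_0|=1/b$. Put $\mu=C_1n\Delta\,O_1x_0O_2$, where $O_1,O_2$ are Haar orthogonal and independent of each other and of $\Sigma$. As a vector in $\mathbb R^{n^2}$, $\mu$ has second moment matrix $(C_1\Delta/b)^2I$. By (14), averaging over the problem gives

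$$\mathrm E\,D(R)^2\le\frac{3C_1^2\Delta^2k}{b^2\omega_t^2}.$$

This holds for every fixed $R$ with $k$ rows, because we may enlarge its row space to dimension $k$ and choose an orthonormal basis. It therefore holds for every random $R$ independent of the problem.

By (13), the problem is Δ-separated with probability at least $1/2$. If $R$ succeeds at Δ, then (2) gives $\mathrm E\,D(R)^2\ge3/64$. Hence $\Delta\ge c\,b\,\omega_t/\sqrt k$. Together with $\Delta_k\ge1$, this is the lower bound. □

For the upper bound, we show that Gaussian noise of approximately low rank lies mostly in a few *fixed* row and column directions. This is a quantitative relative of Flanders' theorem on matrix spaces of bounded rank [8] and of the noncommutative Khintchine inequality [14]. We prove the form we need directly.

**Lemma 2.** *Let $\xi$ be a centred real Gaussian $n\times n$ matrix with $\mathrm E\,\mathrm{tail}_r(\xi)^2\le\varepsilon^2$. There are deterministic orthogonal projections $P,Q$ of rank at most $24r$ such that*

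$$\mathrm E\,|(I-P)\xi(I-Q)|^2\le24\varepsilon^2 .$$

*Proof.* For $r=0$, take $P=Q=0$. Assume $r\ge1$ and $\varepsilon>0$; the case $\varepsilon=0$ then follows by compactness.

Write $\xi=\sum_j\gamma_jX_j$ with real $X_j$, and let $\xi'$ be an independent copy. Then

$$Z=(\xi+\mathrm i\xi')/\sqrt2=\sum_j\zeta_jX_j$$

has standard complex Gaussian coefficients. Approximating its real and imaginary parts separately gives $\mathrm E\,\mathrm{tail}_{2r}(Z)^2\le\varepsilon^2$. Set

$$\lambda=\varepsilon^2/r,\qquad H_1=\lambda(\lambda I+ZZ^*)^{-1},\qquad H_2=\lambda(\lambda I+Z^*Z)^{-1}.$$

Since $\partial Z^*/\partial\zeta_j=0$, we have

$$\frac{\partial(H_1Z)}{\partial\zeta_j}=H_1X_j(I-\lambda^{-1}Z^*H_1Z)=H_1X_jH_2 .$$

Complex Gaussian integration by parts, $\mathrm E[\bar\zeta_jF]=\mathrm E[\partial F/\partial\zeta_j]$, now gives

$$\mathrm E\sum_j\mathrm{Tr}(X_j^TH_1X_jH_2)=\mathrm E\,\mathrm{Tr}(Z^*H_1Z)=\mathrm E\sum_i\frac{\lambda s_i(Z)^2}{\lambda+s_i(Z)^2}\le2r\lambda+\varepsilon^2=3\varepsilon^2 .$$

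The sums over $j$ and over $i$ are both nonnegative. We can therefore fix a realisation of $Z$ at which both are at most $6\varepsilon^2$. At this realisation, at most $12r$ singular values exceed $\sqrt\lambda$.

Let $P$ project onto the real span of the real and imaginary parts of the corresponding left singular vectors. Define $Q$ likewise from the right singular vectors. Both have rank at most $24r$, and

$$H_1\succeq\tfrac12(I-P),\qquad H_2\succeq\tfrac12(I-Q).$$

Consequently

$$\sum_j|(I-P)X_j(I-Q)|^2\le4\sum_j\mathrm{Tr}(X_j^TH_1X_jH_2)\le24\varepsilon^2 .$$

The left side is the expectation in the statement. □

**Lemma 3.** *Let $R$ be the projection of Theorem 2 b), and let $w$ be a fixed matrix with $\|w\|_*\le1$. With probability at least $0.9$,*

$$D(R)\ge\frac{c\,|\langle w,\mu\rangle|}{\tau+|w|\,(\mathrm E|\xi|^2)^{1/2}/t}.$$

*Proof.* Put $M=A^TA/t$ and $M'=A'^TA'/t$. The functional

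$$\hat w(x)=t^{-2}\langle Rw,Rx\rangle=\mathrm{Tr}(MxM'w^T)$$

lies in the row space of $R$ and has mean $\langle w,x\rangle$. For fixed matrices $X,Y$, Gaussian fourth moments give

$$\mathrm E(\mathrm{Tr}\,MX)^2\le(\mathrm{Tr}\,X)^2+\tfrac2t|X|^2,\qquad \mathrm E|XMY|^2=(1+\tfrac1t)|XY|^2+\tfrac1t|X|^2|Y|^2 .$$

Averaging over $M$ and then $M'$, we obtain

$$\mathrm E\,\hat w(x)^2\le\langle w,x\rangle^2+\tfrac2t|w^Tx|^2+\tfrac4t|xw^T|^2+\tfrac2{t^2}|w|^2|x|^2 .$$

The trace norm of $w^Tx$ is the maximum of $\langle w,xO\rangle$ over orthogonal $O$, so $|w^Tx|\le\|x\|$. Similarly, $|xw^T|\le\|x\|$. Hence

$$\mathrm E\,\mathrm{sd}(\hat w)^2\le7\tau^2+2t^{-2}|w|^2\,\mathrm E|\xi|^2 .$$

With probability at least $0.95$, $\mathrm{sd}(\hat w)^2$ is at most 20 times this bound.

The Carbery–Wright inequality [7] states that a nonzero polynomial $F$ of degree at most four in Gaussian variables satisfies

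$$\Pr\{|F|\le\delta(\mathrm EF^2)^{1/2}\}\le C\delta^{1/4}.$$

Applied to $\hat w(\mu)$, it gives $|\hat w(\mu)|\ge c|\langle w,\mu\rangle|$ with probability at least $0.95$. Now use (1). □

**Proof of b) and of the upper bound in (6).** Let $r=\lfloor t/48\rfloor$ and take $P,Q$ from Lemma 2. Their ranks are at most $t/2$. In the decomposition

$$\mu=(I-P)\mu(I-Q)+P\mu+(I-P)\mu Q,$$

at least one term has norm at least $\|\mu\|/3$.

*Case 1: the first term does.* Put $t'=\lceil t/2\rceil$. Choose $t'\times t$ matrices $O,O'$ with orthonormal rows, depending only on $AP$ and $A'Q$ respectively, such that $OAP=0$ and $O'A'Q=0$.

The matrix $A(I-P)$ is independent of $AP$, and likewise $A'(I-Q)$ is independent of $A'Q$. So the map $x\mapsto O(Rx)O'^T$ has the same law as

$$x\mapsto\tilde A(I-P)x(I-Q)\tilde A'^T,$$

with independent $t'\times n$ standard Gaussian matrices $\tilde A,\tilde A'$. Its row space is contained in that of $R$.

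Apply Lemma 3 with $t'$ in place of $t$, mean difference $(I-P)\mu(I-Q)$ and noise $(I-P)\xi(I-Q)$. Take $w$ to be a norming functional of this mean difference. The noise has radius at most $\tau$ and mean squared Frobenius norm at most $24\varepsilon^2$. (If it vanishes, then $D(R)=\infty$ almost surely.) As $|w|\le b$, we obtain (7).

*Case 2: another term does.* Write this term as $P_1\mu Q_1$, where $P_1,Q_1$ are orthogonal projections and one has rank at most $t$. Let $w_0$ be a norming functional for it, and put $w=P_1w_0Q_1$. Then $\|w\|_*\le1$ and $\langle w,\mu\rangle\ge\|\mu\|/3$. By (9),

$$|w|^2\le\min\{t\varphi(1)^2,\ b^2\},\qquad \mathrm E|\xi|^2\le r\tau^2/\varphi(1)^2+\varepsilon^2 .$$

Thus $|w|^2\mathrm E|\xi|^2\le t^2\tau^2+b^2\varepsilon^2$, and Lemma 3 again gives (7).

Finally, take $t=\lfloor\sqrt k\rfloor\ge\sqrt k/2$. Since $\varepsilon\le\omega_r\tau$, (3) gives

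$$\Delta_k(B)\le C(1+b\omega_r/t).$$

If $n<2t$, this is at most a constant by (9). If $n\ge2t$, a normalised orthogonal projection of rank $2t\le96(r+1)$ shows that

$$\omega_t\ge\frac{\sqrt t}{\varphi(2t)}\ge\frac{\sqrt t}{96\,\varphi(r+1)}.$$

Also $\omega_r^2\le\omega_t^2+t/\varphi(r+1)^2$ by (9). Hence $\omega_r\le97\omega_t$, which completes the proof of (6). □

### 3.3 Proof of Theorem 3

The upper bound follows from Theorem 1, (3) and $\sigma\le\tau$.

For the lower bound, suppose that $R$ succeeds at Δ, and write $T=T_q(B)$. We construct an embedding into $L_{1/2}$. The plan of summing short vectors, applying convex duality and passing through a positive definite function comes from [2], and its last stage goes back to [1]. In place of their bound on information, we use a trace inequality for a covariance with Poisson multiplicities.

Let $\Psi$ be the set of functions $\psi:B\to[0,1]$ such that $\psi(0)=0$, the function $1-\psi$ is positive definite, and

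$$\psi(x)\ge1/25\qquad\text{whenever }\|x\|\ge\Delta .$$

This set is convex and is compact under pointwise convergence. Put $K=4k(2T)^q$.

*Step 1 [Poisson noise].* Fix finitely many nonzero vectors $v_j$ and probability weights $p_j$. We construct $\psi\in\Psi$ with

$$\sum_jp_j\frac{\psi(v_j)}{\|v_j\|^q}\le K.\tag{15}$$

Independently of $R$, draw independent Poisson variables $\nu_j$ with means

$$\lambda_j=\frac{p_j}{2(2T)^q\|v_j\|^q}.$$

Fix $\Sigma_0\succ0$ with noise radius at most $1/2$, and put $\Sigma_\nu=\Sigma_0+\sum_j\nu_jv_jv_j^T$. Its noise radius is at most

$$\tfrac12+T\Big(\sum_j\nu_j\|v_j\|^q\Big)^{1/q}.$$

By Markov's inequality, this is at most 1 with probability at least $1/2$.

After deleting any dependent rows of $R$, define

$$Q_\nu(x)=x^TR^T(R\Sigma_\nu R^T)^{-1}Rx,\qquad\psi(x)=\mathrm E\big[1-e^{-Q_\nu(x)}\big].$$

The function $1-\psi$ is a mixture of Gaussian characteristic functions, so it is positive definite. For $\|x\|\ge\Delta$, (2) gives

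$$\psi(x)\ge\tfrac12\cdot\tfrac38\,(1-e^{-1/4})>1/25 .$$

Thus $\psi\in\Psi$.

Because $R$ has at most $k$ rows,

$$\sum_j\nu_jQ_\nu(v_j)=\mathrm{Tr}\big[(R\Sigma_\nu R^T)^{-1}R(\Sigma_\nu-\Sigma_0)R^T\big]\le k .$$

Poisson variables satisfy $\mathrm E[\nu_jF(\nu)]=\lambda_j\mathrm E\,F(\nu+e_j)$ for nonnegative $F$. The Sherman–Morrison formula gives

$$Q_{\nu+e_j}(v_j)=\frac{Q_\nu(v_j)}{1+Q_\nu(v_j)}\ge\tfrac12\big(1-e^{-Q_\nu(v_j)}\big).$$

Taking expectations in the trace inequality therefore yields $\sum_j\lambda_j\psi(v_j)\le2k$. This is (15).

*Step 2 [Duality].* For fixed $v_j$, the vectors $(\psi(v_j)/\|v_j\|^q)_j$ with $\psi\in\Psi$ form a compact convex set. By (15) and the minimax theorem, some $\psi\in\Psi$ satisfies $\psi(v_j)\le K\|v_j\|^q$ for all $j$. Compactness of $\Psi$ then gives a single $\psi\in\Psi$ with

$$\psi(x)\le K\|x\|^q\qquad\text{for all }x\in B .$$

The positive definite function $1-\psi$ is continuous at zero, and hence everywhere. By Bochner's theorem, there is a random linear functional $f$ with $\psi(x)=\mathrm E[1-\cos f(x)]$.

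*Step 3 [Embedding].* For real $y$ we have $|y|^{1/2}=c_2\int_0^\infty(1-\cos uy)\,u^{-3/2}\,du$. Hence

$$\mathrm E|f(x)|^{1/2}=c_2\int_0^\infty\psi(ux)\,u^{-3/2}\,du .$$

Let $\|x\|=1$. We know that $\psi(ux)\ge1/25$ for $u\ge\Delta$, and that $\psi(ux)\le\min\{1,Ku^q\}$ for all $u>0$. Integrating these bounds gives

$$\frac{2c_2}{25\sqrt\Delta}\le\mathrm E|f(x)|^{1/2}\le c_2\Big(\frac1{q-1/2}+2\Big)K^{1/(2q)}\le4c_2K^{1/(2q)} .$$

So the linear map $x\mapsto f(x)$ embeds $B$ in $L_{1/2}$, and

$$\kappa(B)\le2500\,K^{1/q}\Delta\le C\,T\,k^{1/q}\Delta .$$

Taking the infimum over Δ and using $\Delta_k\ge1$ proves the lower bound in (8). □

## 4 Conclusions

For Gaussian classes with a shared covariance, the dimension-free behaviour found in [10] extends precisely to the families of norms that embed in $L_{1/2}$ with bounded distortion. We also determined the optimal trade-off between separation and projection dimension, up to constants, for spaces of bounded type 2 constant and for all unitarily invariant matrix norms. In the trace norm, a two-sided projection lets FLD cancel the low-rank part of the noise. At large constant separation this reduces the required dimension from at least order $n$ to order $n^{2/3}$, and no linear projection chosen independently of the problem improves on that order.

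For general norms, (8) leaves a gap between the rates $1/k$ and $1/\sqrt k$. The trace and operator norms show that closing it requires a finer invariant than $\kappa$. Our results also leave open the cases of unequal class covariances and non-Gaussian noise.
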